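# Parameterization Cannot Replace Preconditioning: Linear Regret of Policy Gradients in Adversarial MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

With a fixed reward, a well-chosen parameterization and regularizer give policy gradient polynomial guarantees without natural-gradient preconditioning. Labbi et al. (2026) leave open whether this extends to adversarial rewards. We show that it does not, and that the obstruction is not tied to any parameterization. We study all deterministic methods that see the environment only through exact policy gradients, in MDPs with $S$ states, two actions and a uniform initial distribution. Every method that updates each state separately has regret $\Omega(T)$ for all $T\le 2^{S^{1/20}}$. Under a standard cryptographic assumption, every polynomial-time method has regret $\Omega(T)$ at every polynomial horizon $T$. This covers polynomial-size neural networks trained by any efficient first-order optimizer. Natural policy gradient has regret $\mathrm{poly}(S)\sqrt T$ on the same problems. The gap is computational: with unlimited computation, gradients alone give regret $\widetilde O(\mathrm{poly}(S)\sqrt T)$. On three states we also prove unconditional linear regret for the gradient flow of every smooth parameterization, and for the stochastic $f$-softargmax method with every generator $f$.

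## 1 Introduction

The policy gradient at a state is the advantage at that state multiplied by how often the current policy visits it. Natural policy gradient (NPG; Kakade, 2001) divides this factor out. Plain policy gradient keeps it, and with the softmax parameterization it can need exponential time (Li et al., 2023). Preconditioning is costly, so several works try to obtain its benefits by changing the parameterization instead (Mei et al., 2020; Liu et al., 2023). Labbi et al. (2026) couple an $f$-softargmax parameterization with an $f$-divergence regularizer. Their method, $f$-PG, has polynomial sample complexity for Tsallis generators. They single out adversarial MDPs as the next problem.

In that problem the dynamics are fixed, the reward changes in every round, and the goal is small regret against the best fixed policy. NPG achieves this (Even-Dar et al., 2009). We ask whether *any* choice of parameterization and optimizer does.

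By the chain rule, such a choice only determines how the gradients with respect to the policy are processed. We therefore prove lower bounds against arbitrary ways of processing them. Table 1 lists the results.

**Table 1.** Worst-case regret with two actions, a uniform initial distribution and effective horizon at most $S$.

| Method | Regret | Scope |
|---|---|---|
| NPG (Even-Dar et al., 2009) | $O(S^2\sqrt T)$ | all $T$ |
| Any state-wise gradient method (Theorem 4.1) | $\ge T/4000$ | $T\le 2^{S^{1/20}}$ |
| Any efficient gradient method (Theorem 4.2) | $\ge T/300$ | polynomial $T$, Assumption PRF |
| An inefficient gradient method (Theorem 4.4) | $\widetilde O(S^5\sqrt T)$ | all $T$ |
| Gradient flow, any $C^2$ parameterization (Theorem 4.5) | $\Omega(T)$ | three states, all $T$ |
| Stochastic $f$-PG, any $f$ (Theorem 4.6) | $\Omega(T)$ | three states, all $T$ |

We make three contributions.

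- We prove a *copying theorem*. A gradient method with small regret must reproduce, in its policy, any signal that a small branching program can read from that policy.
- We iterate this theorem over time scales until the method is forced to predict a fresh random bit. This gives linear regret for all state-wise methods and, conditionally, for all efficient ones.
- We show that gradients do carry enough information for $\sqrt T$ regret. We also give three-state examples on which smooth parameterizations and $f$-PG fail at every horizon.

Section 2 defines the model, Section 3 states the copying theorem, and Section 4 gives the regret bounds. Complete proofs are in the appendix.

**Related work.** *(Adversarial MDPs.)* Policy optimization with bandit feedback has been refined steadily (Luo et al., 2021; Levy et al., 2026). These algorithms update each state with action values from which the visitation probability has been divided out. Our results explain why some such step is needed. Known hardness results concern adversarial *transitions* (Abbasi-Yadkori et al., 2013) or large observation spaces (Golowich et al., 2024). Our MDPs are tabular with fixed transitions, and NPG handles them efficiently.

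*(Hidden convexity.)* Values are linear in the occupancy measure. Ghai et al. (2022) bound the regret of gradient descent on such hidden-convex losses under a compatibility condition. Barakat et al. (2026) sharpen the bound to $\sqrt T$, show that gradient descent can have linear regret without the condition, and ask about other algorithms. Soleymani et al. (2026) show that a loop with nonzero circulation forces linear regret on mirror descent against a given deviation. These are the closest lower bounds, and each concerns a specific update rule. Our three-state examples reuse their idea of repeating a loop. Theorems 4.1 and 4.2 need a different argument, because a general method has memory and cannot be driven around a loop.

*(Tools.)* Theorem 4.4 applies the fixed-point reduction of Hazan and Kale (2007) and Gordon et al. (2008). Hiding a cryptographic function in an automaton goes back to Kearns and Valiant (1994), and our time stamps resemble the chains of unpredictable strings of Blum (1994). Error control by majority votes follows von Neumann (1956).

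## 2 Background

**Reinforcement learning.** An MDP has $S$ states, actions $\{0,1\}$, a kernel $P$, a discount $\gamma$ and an initial distribution $\rho$ with $\rho_{\min}=\min_s\rho(s)>0$. Let $H=1/(1-\gamma)$. A policy is a vector $x\in[0,1]^S$, where $x(s)$ is the probability of action $1$. Its occupancy is
$$D^x(s)=\sum_{h\ge0}\gamma^h\Pr(s_h=s)\ge\rho(s).$$
For a reward $r$ with values in $[0,1]$, let $v_r(x)$ be the discounted value from $\rho$ and let $q_r^x$ be the action values. Write $g=\nabla v_r(x)$. The policy gradient theorem and the performance difference lemma (see Agarwal et al., 2021) give
$$g(s)=D^x(s)\big(q_r^x(s,1)-q_r^x(s,0)\big),\qquad v_r(u)-v_r(x)=\sum_s\frac{D^u(s)}{D^x(s)}\,g(s)\big(u(s)-x(s)\big).\tag{1}$$

**Adversarial rewards.** In round $t=0,\dots,T-1$ the learner plays $x_t$ and the reward is $r_t$. The regret is
$$\max_u\sum_t\big(v_{r_t}(u)-v_{r_t}(x_t)\big).$$
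Let $g_t=\nabla v_{r_t}(x_t)$. NPG adds $\eta\, g_t(s)/D^{x_t}(s)$ to the log-odds of $x_t(s)$. This is exponential weights at each state, so by (1) its regret is at most $H^2\sqrt T$ for a suitable $\eta$.

**Gradient methods.** A *gradient method* is any deterministic rule that computes $x_t$ from $g_0,\dots,g_{t-1}$. It may depend on $S,\gamma,\rho,T$, but not on $P$. We write $\mathcal R_T$ for the supremum of its regret over kernels and fixed reward sequences.

For a parameterization $\theta\mapsto x_\theta$ we have $\nabla_\theta v_r=(\partial x_\theta/\partial\theta)^\top g$. The definition therefore includes every architecture, step-size schedule, momentum scheme, adaptive optimizer and projection. It also includes every regularizer or preconditioner that is a known function of $\theta$. A randomly initialized method is covered for each value of its seed. We consider two classes.

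- A method is **state-wise** if $x_t(s)$ depends only on $g_0(s),\dots,g_{t-1}(s)$. The rule may differ between states and may use unlimited computation. Any tabular parameterization with gradient ascent or Adam is an example.
- A method is **efficient** if, at polynomial horizons $T$, circuits of size $\mathrm{poly}(S)$ compute $x_t$ as a rational vector. We need this only for gradients with entries in $\{0,\pm\frac1{2S}\}$. A polynomial-size network trained in finite precision is an example.

## 3 Decoupling Gradients & Dynamics

The weights $D^u/D^x$ in (1) depend on the kernel, but the gradients need not reveal anything about it.

**Lemma 3.1.** *Suppose $|g(s)|\le\rho(s)/2$ for all $s$. For every kernel and every policy $x$, some reward $r$ with values in $[0,1]$ has $\nabla v_r(x)=g$.*

*Proof.* Take $r(s,a)=\frac12+\frac{g(s)}{D^x(s)}(a-x(s))$. The expected reward of $x$ is $1/2$ at every state, so its value function is constant. Hence $q^x_r(s,1)-q^x_r(s,0)=g(s)/D^x(s)$. ∎

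We may therefore fix the gradients, observe the resulting policies, and choose the kernel afterwards. For the rest of this section, $\rho$ is uniform and $\gamma=1-1/S$.

**Wires and signals.** Let $N=\lfloor S^{1/16}\rfloor$ and $m=\lfloor\sqrt S\rfloor$. Fix disjoint sets $W_1,\dots,W_N$ of $m$ states each, called *wires*. A *signal* is an array $\sigma_t(i)\in\{0,1,*\}$. Wire $i$ is *pushed* in round $t$ if $\sigma_t(i)\ne *$. The signal prescribes
$$g_t(s)=\frac{2\sigma_t(i)-1}{2S}\quad\text{if $s\in W_i$ and $i$ is pushed},\qquad g_t(s)=0\quad\text{otherwise}.$$
For a given gradient method, it therefore determines all the policies $x_t$. Let $\bar x_t(i)$ be the average of $x_t$ over $W_i$. The *error* of a pushed wire is $e_t(i)=|\bar x_t(i)-\sigma_t(i)|$.

**Programs.** A *branching program* is a rooted acyclic graph with two terminals, $0$ and $1$. Every other node names a wire and has two outgoing edges, labelled $0$ and $1$. Its size is the number of these nodes, and the root is one of them. To run it in round $t$, start at the root and, at a node naming wire $j$, follow the edge given by a fresh Bernoulli$(\bar x_t(j))$ bit. We call this *reading* wire $j$.

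Given a program $Q_i$ for a pushed wire $i$, let $\varphi_t(i)$ be the probability that it does not output $\sigma_t(i)$. For an unpushed wire, set $e_t(i)=\varphi_t(i)=0$.

**Theorem 3.2 (Copying).** *Let $S$ exceed an absolute constant. For every gradient method, every signal, every set $I$ of wires and all programs $(Q_i)_{i\in I}$ of size at most $N$,*
$$\mathcal R_T\ \ge\ \sum_t\sum_{i\in I}\Big(\frac{e_t(i)}{16}-3\varphi_t(i)\Big)-\frac{T}{S^{1/4}}.$$

The proof is in Appendix A.

***Sketch of the proof.*** We hide $Q_i$ in the kernel, so that the learner's own trajectory executes it. The comparator plays a secret bit $b_i$ on $W_i$. The kernel sends the learner to $W_i$ only when the program outputs $1-b_i$. When the signal equals $b_i$, the learner thus rarely visits $W_i$, and its error there receives a large weight in (1). When the signal equals $1-b_i$, the learner visits $W_i$ often, and its advantage over the comparator receives a negligible weight. A combination lock lets the comparator reach $W_i$ without running the program.

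## 4 Regret Analysis of Gradient Methods

**State-wise methods.** Our first bound needs no computational assumption.

**Theorem 4.1.** *Let $S$ exceed an absolute constant, let $\rho$ be uniform and let $\gamma=1-1/S$. For every $T\le2^{S^{1/20}}$, every state-wise gradient method has $\mathcal R_T\ge T/4000$.*

The proof is in Appendix B. If some wires follow signals that are constant on blocks of length $\ell$, then a program can extract from them any signal that is constant on blocks of length $\ell/2$. By Theorem 3.2, other wires must follow this faster signal. After $\log_2T$ halvings, they must predict fresh coin flips.

**Efficient methods.** A method with shared parameters can pass information between states. We handle this with pseudorandom functions.

**Assumption PRF.** *There are $c\ge1$ and, for each large $\nu$, a random function $F:\{0,1\}^\nu\to\{0,1\}$ with two properties. Every realization has a branching program of size at most $\nu^c$. Every polynomial-size family of oracle circuits distinguishes $F$ from a uniformly random function with advantage $o(1)$.*

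This holds if factoring Blum integers, or the decisional Diffie–Hellman problem, is hard for polynomial-size circuits. Under either hypothesis, Naor and Reingold (2004) construct pseudorandom functions in $\mathrm{TC}^0\subseteq\mathrm{NC}^1$. Such functions have polynomial-size branching programs (Barrington, 1989).

**Theorem 4.2.** *Assume PRF. Let $\rho$ be uniform and let $\gamma=1-1/S$. For every efficient gradient method, every integer $z\ge1$ and all sufficiently large $S$, we have $\mathcal R_T\ge T/300$ at $T=S^z$.*

The proof is in Appendix C. In both theorems $H=1/\rho_{\min}=S$. Taking $T=S^z$ with $z$ large gives the following consequence.

**Corollary 4.3.** *For no $\delta>0$ does a state-wise gradient method guarantee regret $\mathrm{poly}(S,H,1/\rho_{\min})\,T^{1-\delta}$. Under PRF, the same holds for efficient gradient methods.*

**Gradients carry enough information.** Some restriction on the method is necessary, as we prove in Appendix D.

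**Theorem 4.4.** *For all $S,\gamma,\rho,T$, there is a gradient method with*
$$\mathcal R_T\le\frac{SH^3}{\rho_{\min}}\sqrt{6T\ln\frac{6H^5T}{\rho_{\min}^2}}+1.$$

**Three-state examples.** For $p\in(0,1]$, let $M_p$ have states $1,2,3$, uniform $\rho$ and $\gamma=1/2$. Action $1$ at state $1$ leads to state $2$ with probability $p$. All other transitions lead to state $3$. In continuous time, the regret is defined with an integral over $[0,T]$.

**Theorem 4.5.** *Let $\theta\mapsto x_\theta$ be any $C^2$ map from $\mathbb R^d$ to policies, and fix $\theta_0$. For all but at most $d$ values of $p$, there is $c>0$ with the following property. For all $\eta,T>0$, some reward path gives the flow $\dot\theta_t=\eta\nabla_\theta v_{r_t}(x_{\theta_t})$ regret at least $cT$ on $M_p$.*

The algorithm $f$-PG needs its own statement, because it samples trajectories and its regularizer depends on the kernel. We run it from $\theta_0=0$ with the uniform reference policy and any truncation length of at least $2$.

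**Theorem 4.6.** *Let $f$ be a strictly convex generator that is $C^2$ near $1$ with $f''(1)>0$. There is $c>0$, depending only on $f$, with the following property. For every $T$, step size $\eta\in(0,1]$, temperature $\lambda\in[0,1]$ and batch size $B\ge\eta\ln(2T)/c$, an adaptive adversary gives $f$-PG expected regret at least $cT$ on $M_1$.*

This covers all generators considered by Labbi et al. (2026). It allows exact gradients ($B=\infty$), and it allows $B=1$ when $\eta\le c/\ln(2T)$. Theorems 4.5 and 4.6 are proved in Appendix E.

**Remark 4.7 (Scope).** Theorems 4.1 and 4.2 concern the exact gradient at the policy that is played. They do not cover a learner that also inspects rewards or trajectories, or that randomly probes other policies. Such a learner may estimate the advantages and run NPG.

## 5 Conclusion

With adversarial rewards, changing the parameterization does not replace preconditioning. No state-wise use of policy gradients has a polynomial regret guarantee, and under a standard assumption no efficient use has one. Dividing the gradient by the state occupancy restores $\sqrt T$ regret with a simple state-wise update. It remains open whether some state-wise method has sublinear regret for fixed $S$ as $T\to\infty$. By Theorem 4.1, it would need exponentially many rounds before this becomes visible.

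# Appendix

## A Proof of the Copying Theorem

The signal fixes $g_t$ and $x_t$ for all $t$. By Lemma 3.1, every kernel has a reward sequence that produces these gradients. It therefore suffices to construct a random kernel and a comparator $u$ for which (1), summed over $t$, has the claimed expectation.

### A.1 The kernel

Relabel the wires so that $I=\{1,\dots,|I|\}$. Let $L$ be the least odd integer with $L\ge40\ln S$. Let $Q_i'$ run $Q_i$ $L$ times and output the majority. Its size is at most $L^2N$. By Hoeffding's inequality, if wire $i$ is pushed and $\varphi_t(i)\le1/3$, then $Q_i'$ fails with probability at most $e^{-L/18}\le S^{-2}$.

Among the states outside the wires, choose an absorbing *sink* and $L$ ordered *lock states* for each $i\in I$. The other states outside the wires are *sources*. We make three independent random choices.

1. Each $i\in I$ gets a uniform bit $b_i$.
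2. Each lock state gets a uniform *correct* action.
3. Each nonterminal node of each $Q_i'$ gets a uniform *host* state in the wire that it names. We condition on all hosts being distinct.

A wire state that is not a host is *free*. The kernel consists of stages $1,\dots,|I|$. A stage is entered at its first lock state, and "stage $|I|+1$" means the sink. Sources lead to stage $1$. Stage $i$ has the following transitions.

- At a lock state, the correct action leads to the next lock state. After the last one, it leads to a uniformly random free state of $W_i$.
- At a lock state, the wrong action leads to the host of the root of $Q'_i$.
- At the host of a node of $Q_i'$, action $a$ follows edge $a$ to the next host. If that edge ends at terminal $b_i$, the action leads to stage $i+1$. If it ends at terminal $1-b_i$, it leads to a uniformly random free state of $W_i$.
- Free states of $W_i$ lead to stage $i+1$.

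Free states of wires outside $I$ lead to the sink. The comparator $u$ plays the correct actions on locks, plays $b_i$ on the free states of $W_i$, and plays $0$ elsewhere.

Let $J=S^{1/7}$. For large $S$ we have $N^2L^2+NL+N+1\le J$. Hence there are at most $J$ hosts and lock states, and every trajectory reaches the sink within $J$ steps. Also, at least $3S/4$ states are sources, and $\gamma^J\ge2/3$.

### A.2 Clean pairs

Fix a pair $(t,i)$ such that $i\in I$ is pushed in round $t$, and write $\sigma=\sigma_t(i)$. Consider a trajectory of $x_t$ that enters stage $i$. Let $\delta$ be the probability that it either passes the whole lock or reaches terminal $1-\sigma$. This number depends on the locks and hosts, but not on $b_i$. Call the pair *clean* if $\delta\le1/S$.

The policy $x_t$ does not depend on our random choices. So the expected probability of passing the lock is $2^{-L}$.

Suppose for a moment that hosts are drawn without conditioning. Consider the walk on $Q_i'$ in which each node takes edge $1$ with probability $x_t(\text{host})$. It visits each node at most once. Its law, averaged over hosts, is therefore exactly that of a run of $Q_i'$ in round $t$. The hosts are distinct with probability at least $1-J^2/m\ge1/2$, so conditioning at most doubles the expected failure probability.

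Thus $\mathbb E\delta\le3S^{-2}$ whenever $\varphi_t(i)\le1/3$. By Markov's inequality, in all cases
$$\Pr\big((t,i)\text{ is not clean}\big)\le3\varphi_t(i)+3/S.\tag{2}$$

### A.3 Lower bounding the regret

Let $m'\in[m-J,m]$ be the number of free states of $W_i$. Under any policy they all have the same occupancy. Let $U$ and $V$ be their total occupancies under $u$ and $x_t$. Their contribution to (1) in round $t$ is
$$C_{t,i}=\frac UV\cdot\frac{2\sigma-1}{2S}\sum_{s\in W_i\text{ free}}\big(b_i-x_t(s)\big).$$
A trajectory visits at most one of these states. Under $u$, every trajectory from a source visits one. Hence $1/2\le U\le1$. Since $V\ge m'/S$, we always have $C_{t,i}\ge-1/2$. For a clean pair we distinguish two cases.

**Case $b_i=\sigma$.** A trajectory of $x_t$ can visit a free state of $W_i$ in three ways. It can start there, start at a lock state or host of stage $i$, or enter stage $i$ and realize the event of probability $\delta$. So $V\le(m+J+1)/S\le2m/S$, and
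$$C_{t,i}\ge\frac1{8m}\sum_{s\in W_i\text{ free}}|\sigma-x_t(s)|\ge\frac{e_t(i)}8-\frac J{8m}.$$

**Case $b_i\ne\sigma$.** Every trajectory from a source enters stage $i$. It then reaches a free state of $W_i$ with probability at least $1-1/S$. So $V\ge1/4$ and $C_{t,i}\ge-2m/S$.

Averaging over $b_i$ and using (2) gives
$$\mathbb E\,C_{t,i}\ge\frac{e_t(i)}{16}-3\varphi_t(i)-\frac3S-\frac Jm.$$

The remaining states with a nonzero gradient are hosts, or free states of wires outside $I$. Each contributes at least $-D^u(s)$, because $|g_t(s)|\le D^{x_t}(s)$. Under $u$, only trajectories that start at a host visit hosts, so the hosts have total occupancy at most $J^2/S$. The free states of wires outside $I$ have total occupancy at most $Nm/S$.

The additive losses in one round thus total at most
$$N\Big(\frac3S+\frac Jm\Big)+\frac{J^2+Nm}S=O(S^{-33/112}).$$
This is below $S^{-1/4}$ for large $S$. Summing over $t$ proves Theorem 3.2. ∎

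## B State-Wise Methods

Let $T'=2^K$ satisfy $T/2<T'\le T$. No wire is pushed after the first $T'$ rounds. Since the method is state-wise, $\bar x_t(i)$ depends only on the signals given to wire $i$ before round $t$.

### B.1 Levels and reliable rounds

For $0\le k\le K$, split the first $T'$ rounds into $2^k$ consecutive blocks of equal length. A *$k$-pattern* is a binary sequence that is constant on these blocks. For $k<K$, let $E_k$ be the union of the second halves of the blocks. Set $E_K=\emptyset$.

Let $n=\lceil32\ln S\rceil$. Level $k$ has wires $(k,a,j)$ with $1\le a\le6$ and $1\le j\le n$. This uses $6n(K+1)$ wires, which is at most $N$ for large $S$ because $K\le S^{1/20}$.

We define sets $G_0\supseteq\dots\supseteq G_{K+1}$ recursively, starting from $G_0=\{0,\dots,T'-1\}$. The *window* of wire $(k,a,j)$ is $G_k$ if $a\le5$, and $G_k\cap E_k$ if $a=6$. To *feed* a wire with a pattern $\tau$ means to give it the signal $\tau_t$ on its window and $*$ elsewhere.

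Let $\epsilon_t(k,a,j)$ be the expected error of this wire in round $t$ when it is fed a uniformly random $k$-pattern. This does not depend on the signals of other wires. For $t$ in the window, it is the probability that a read of the wire differs from the current bit of the pattern. Set
$$G_{k+1}=\Big\{t\in G_k:\ \frac1n\sum_{a,j}\epsilon_t(k,a,j)\le\frac18\Big\}.$$

**Lemma B.1 (Halving the time scale).** *For $k<K$ there is a program of size $O(n^2)$ that reads only level $k$ and has the following property. For every $(k+1)$-pattern $\tau$, level $k$ can be fed random patterns so that, in each round $t\in G_{k+1}$, the program outputs $\tau_t$ with probability at least $1-2/S$.*

*Proof.* Let $\tau^0$ be the $k$-pattern that agrees with $\tau$ outside $E_k$, and let $\tau^1$ be the one that agrees with it on $E_k$. For each $j$, draw independent uniform $k$-patterns $\alpha_j,\beta_j,\kappa_j$. Feed the wires $a=1,\dots,6$ with
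$$\alpha_j,\quad\alpha_j\oplus\tau^0,\quad\beta_j,\quad\beta_j\oplus\tau^1,\quad\kappa_j,\quad\kappa_j.$$
Each of these patterns is marginally uniform.

Fix $t\in G_{k+1}$ and let $Y_{aj}$ be a read of wire $(k,a,j)$. The vectors $(Y_{1j},\dots,Y_{6j})$ are independent across $j$. The program computes the fraction $Z$ of indices with $Y_{5j}\ne Y_{6j}$. If $Z>1/4$, it outputs the majority of the bits $Y_{1j}\oplus Y_{2j}$. Otherwise it outputs the majority of the bits $Y_{3j}\oplus Y_{4j}$. It stores an index, a counter and a bounded number of bits, so its size is $O(n^2)$.

If $t\in E_k$, then $\Pr(Y_{5j}\ne Y_{6j})\le\epsilon_t(k,5,j)+\epsilon_t(k,6,j)$. Hence $\mathbb EZ\le1/8$.

If $t\notin E_k$, wire $(k,6,j)$ has not yet received the current bit of $\kappa_j$. So $Y_{6j}$ differs from that bit with probability $1/2$. This gives $\Pr(Y_{5j}\ne Y_{6j})\ge1/2-\epsilon_t(k,5,j)$, and hence $\mathbb EZ\ge3/8$.

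By Hoeffding's inequality, the program takes the wrong branch with probability at most $e^{-n/32}\le1/S$. The bits used in the right branch differ from $\tau_t$ with average probability at most $1/8$. Their majority is therefore wrong with probability at most $1/S$. A union bound finishes the proof. ∎

### B.2 Proof of Theorem 4.1

A uniform $K$-pattern has a fresh bit in every round. So $\epsilon_t(K,1,j)=1/2$ on $G_K$, and $G_{K+1}=\emptyset$. Each $t<T'$ therefore lies in some $G_k\setminus G_{k+1}$, which gives
$$\sum_{t,k,a,j}\epsilon_t(k,a,j)\ge nT'/8.$$
There are $12n$ choices of $a$, $j$ and the parity of $k$. For one of them, the set $I$ of wires $(k,a,j)$ with $k$ of that parity satisfies $\sum_t\sum_{i\in I}\epsilon_t(i)\ge T'/96$.

Feed each wire $(k,a,j)\in I$ with a uniform $k$-pattern $\tau^{(k)}$. If $k\ge1$, feed level $k-1$ as in Lemma B.1 for $\tau^{(k)}$, and give the wire the program of that lemma. If $k=0$, give it the constant program that outputs $\tau^{(0)}$. The parity restriction ensures that no wire is fed twice. All other wires stay unpushed.

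The window of a level-$k$ wire lies in $G_k$. Hence $\mathbb E\varphi_t(i)\le2/S$ for every $i\in I$ and every $t$. Apply Theorem 3.2 to each realization of the signal and take expectations:
$$\mathcal R_T\ge\frac{T'}{1536}-\frac{6(K+1)T}S-\frac T{S^{1/4}}\ge\frac T{4000}$$
for large $S$. ∎

## C Efficient Methods

Again let $T'=2^K\in(T/2,T]$, so that $K=O(\log S)$, and push only in the first $T'$ rounds. Identify a round $t<T'$ with its binary digits $t_1\dots t_K$, most significant first. Define
$$t\langle k\rangle=(t_1,\dots,t_{k-1},1,0,\dots,0).$$
Then $t\langle k\rangle\le t$ if $t_k=1$, and $t\langle k\rangle>t$ if $t_k=0$.

Let $n=2K+2$ and $\nu=\lfloor S^{1/(20c)}\rfloor$, and draw $F$ as in Assumption PRF. For $w\in\{0,1\}^K$, let $\mathrm{tag}(w)=(F(w,1),\dots,F(w,n))$, where each argument is encoded in $\nu$ bits.

### C.1 The signal

We use $K$ *registers*. Each has $K$ *stamp* wires and $n$ *tag* wires, so at most $N$ wires are used in total. In round $t$, wire $i$ *shows* a bit $b$ if $|\bar x_t(i)-b|\le1/4$. It is *far* from $b$ if $|\bar x_t(i)-b|\ge1/2$. Register $k$ is *due* if $t_k=1$. Its *word* is then $\big(t\langle k\rangle,\mathrm{tag}(t\langle k\rangle)\big)$.

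The signal is defined round by round. Find the first due register that does not show its word. In that register, push the first wire that does not show its bit, towards that bit. Push no other wire. If every due register shows its word, push nothing.

Say that a register *guesses* a string if none of its tag wires is far from the corresponding bit. A register guesses at most one string in each round.

**Lemma C.1.** *For large $S$, some realization of $F$ has the following property. Whenever $t\langle k\rangle\ge t$, register $k$ does not guess $\mathrm{tag}(t\langle k\rangle)$ in round $t$.*

*Proof.* The signal in round $t$ uses only tags of numbers at most $t$. So $x_t$ depends only on tags of numbers below $t$. For a uniformly random $F$, the property therefore fails with probability at most $2^KK2^{-n}\le1/8$.

An oracle circuit can simulate the method and test the property. Its size is $\mathrm{poly}(S)=\mathrm{poly}(\nu)$. Suppose that for infinitely many $S$ the property failed for every realization of the pseudorandom $F$. These circuits would then have advantage at least $7/8$ for infinitely many $\nu$, contradicting PRF. ∎

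Fix such an $F$. In each odd round, register $K$ is due and $t\langle K\rangle=t$. By Lemma C.1 it does not show its word, so some wire is pushed. Every pushed wire has error above $1/4$. Hence
$$\sum_t\sum_ie_t(i)\ge T'/8.\tag{3}$$

### C.2 The programs

**Lemma C.2.** *For large $S$, every register wire $i$ has a program of size at most $N$ with $\varphi_t(i)\le1/S$ for all $t$.*

*Proof.* To *test* a wire for a bit $b$, read it $\lceil64\ln S\rceil$ times and accept if at least $5/8$ of the reads equal $b$. By Hoeffding's inequality, the test accepts a wire that shows $b$, and rejects one that is far from $b$, except with probability $S^{-2}$. Call these exceptional outcomes *faults*. In the absence of a fault, testing for $1$ recovers the bit that a wire shows.

Let $i$ belong to register $k$. The program keeps a pointer $p$, initially $0$. Let $w(p,j)$ be the stamp of register $p$ with digit $j$ set to $1$, where the stamp of register $0$ is all zeros. The program never stores $w(p,j)$. It obtains a digit, whenever one is needed, by testing a stamp wire of register $p$. It can therefore compute any bit of $\mathrm{tag}(w(p,j))$ by running the branching program of $F$. It proceeds as follows.

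1. For $j=1,\dots,k-1$, compute the bits of $\mathrm{tag}(w(p,j))$ one at a time, and test the corresponding tag wire of register $j$ for each. At the first rejection, move to the next $j$. If all $n$ tests accept, set $p=j$.
2. Output the bit of $\big(w(p,k),\mathrm{tag}(w(p,k))\big)$ that corresponds to wire $i$.

The program stores $j$, $p$, a tag position, a node of the program of $F$ or its output, and two test counters. Its size is $O(K^2n\,\nu^c\log^2S)\le S^{1/20}\,\mathrm{polylog}(S)\le N$.

Suppose that wire $i$ is pushed in round $t$. Then every due register $j<k$ shows its word. With probability at least $1-N/S^2\ge 1-1/S$, no fault occurs. On this event we claim that, at the start of step $j$, the pointer $p$ is the last due index below $j$, or $0$ if there is none.

If the claim holds at step $j$, the digits of $t$ strictly between $p$ and $j$ vanish, so $w(p,j)=t\langle j\rangle$. If $j$ is due, all its tests accept. If $j$ is not due, then $t\langle j\rangle>t$. By Lemma C.1, some tag wire is far from its bit, so some test rejects. The claim follows by induction.

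Therefore $w(p,k)=t\langle k\rangle$, and the output is $\sigma_t(i)$. ∎

### C.3 Proof of Theorem 4.2

At most one wire is pushed in each round, so $\sum_{t,i}\varphi_t(i)\le T/S$. Theorem 3.2 and (3) give
$$\mathcal R_T\ge\frac{T'}{128}-\frac{3T}S-\frac T{S^{1/4}}\ge\frac T{300}$$
for large $S$. ∎

## D A No-Regret Gradient Method

Let $\varepsilon=\rho_{\min}^2/(2H^5T)$. Choose at most $(3/\varepsilon)^{2S^2}$ kernels such that every kernel is within $\ell_1$ distance $\varepsilon$ of one of them in every row. An *expert* $e=(P',u)$ consists of one of these kernels and a deterministic policy. The number $M$ of experts satisfies $\ln M\le3S^2\ln(3/\varepsilon)$. Define
$$w_e(s,x)=\frac{D^u_{P'}(s)}{D^x_{P'}(s)},\qquad \Gamma_t(e)=\sum_sw_e(s,x_t)\,g_t(s)\big(u(s)-x_t(s)\big).$$
The gain $\Gamma_t(e)$ can be computed from $g_t$. Since $\|g_t\|_1\le H^2$ and $0<w_e\le H/\rho_{\min}$, we have $|\Gamma_t(e)|\le H^3/\rho_{\min}$.

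Run exponential weights on these gains, and let $\mu_t$ be its distribution in round $t$. Play a fixed point $x_t$ of the continuous map
$$x\longmapsto\left(\frac{\sum_{e=(P',u)}\mu_t(e)\,w_e(s,x)\,u(s)}{\sum_e\mu_t(e)\,w_e(s,x)}\right)_s$$
from $[0,1]^S$ to itself. One exists by Brouwer's theorem. At a fixed point, $\sum_e\mu_t(e)\Gamma_t(e)=0$ for every value of $g_t$. The standard bound for exponential weights then gives
$$\max_e\sum_t\Gamma_t(e)\le\frac{H^3}{\rho_{\min}}\sqrt{2T\ln M}.$$

Let $P$ be the true kernel and let $P'$ be its approximation. The resolvent identity gives $\|D^x_P-D^x_{P'}\|_1\le H^2\varepsilon$ for all $x$. The weights in (1) therefore differ from $w_{(P',u)}$ by at most $2H^3\varepsilon/\rho_{\min}^2$. So the regret against $u$ is at most $\sum_t\Gamma_t(P',u)+1$.

The best comparator is an optimal policy for the reward $\sum_tr_t$, so it can be taken deterministic. This proves Theorem 4.4. ∎

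## E Three-State Examples

In $M_p$ we have $D^x(1)=1/3$ and $D^x(2)=(2+p\,x(1))/6$. If $g(3)=0$, then (1) becomes
$$v_r(u)-v_r(x)=g(1)\big(u(1)-x(1)\big)+\frac{2+p\,u(1)}{2+p\,x(1)}\,g(2)\big(u(2)-x(2)\big).\tag{4}$$
By Lemma 3.1, the adversary can produce any $g$ with $\|g\|_\infty\le1/6$. It can also *stop*, which means using a constant reward from then on. After it stops, the regret no longer changes.

### E.1 Proof of Theorem 4.5

By rescaling time, assume $\eta=1$. Let $X_s(\theta)=\nabla_\theta x_\theta(s)$ for $s=1,2$. These are $C^1$ vector fields. By taking $g(s)=\pm1/6$ and the other coordinates zero, the adversary moves $\theta$ forward or backward along the flow of $X_s$. Any finite concatenation of such moves can be reversed. By (4), reversal changes the sign of the regret accumulated against each $u$.

If $X_1(\theta_0)=0$, push state $1$ towards the endpoint of $[0,1]$ farther from $x_{\theta_0}(1)$. The parameter never moves, so the regret is at least $T/12$.

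Otherwise, $x_\theta(1)$ strictly increases along the flow of $X_1$ from $\theta_0$. For small $b>0$, its values $\xi_0,\dots,\xi_d$ at flow times $0,b,\dots,db$ are distinct. Take any $d+1$ distinct values $p_0,\dots,p_d$. It suffices to prove the conclusion for one of them. The matrix $A_{ji}=2/(2+p_j\xi_i)$ is a Cauchy matrix with rescaled rows, so it is invertible.

For a unit vector $w\in\mathbb R^{d+1}$ and small $\varepsilon>0$, define a path $C_w$ from $\theta_0$. It follows $X_2$ for the signed times $\varepsilon w_0,\dots,\varepsilon w_d$, and follows $X_1$ for time $b$ between consecutive such moves.

For a path $C$, let $I_j(C)$ be its regret in $M_{p_j}$ against $(0,1,0)$ minus its regret against $(0,0,0)$. By (4), uniformly in $w$,
$$I_j(C_w)=\int\frac{2g_t(2)}{2+p_jx_t(1)}\,dt=\varepsilon(Aw)_j+O(\varepsilon^2).$$

The endpoint of $C_w$ is a continuous map from the $d$-sphere to $\mathbb R^d$. By the Borsuk–Ulam theorem, $C_w$ and $C_{-w}$ have the same endpoint for some $w$. Following $C_w$ and then the reverse of $C_{-w}$ gives a closed loop with
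$$I_j=2\varepsilon(Aw)_j+O(\varepsilon^2).$$
Since $A$ is invertible, some $I_j$ is nonzero when $\varepsilon$ is small. In $M_{p_j}$, the loop therefore has nonzero regret against one of the two comparators. Orient it so that this regret $R_0$ is positive, and let $T_0$ be its duration.

For $T\ge T_0$, repeat the loop $\lfloor T/T_0\rfloor$ times and stop. The regret is at least $R_0T/(2T_0)$.

For $T<T_0$, push state $1$ towards its farther endpoint for time $\min(T,t_0)$ and stop. Here $t_0\in(0,T_0]$ is a fixed time during which $x(1)$ moves by at most $1/4$. The regret is at least $t_0T/(24T_0)$. ∎

### E.2 Proof of Theorem 4.6

All constants below depend only on $f$.

**The update.** Let $h(x)=\frac12f(2x)+\frac12f(2-2x)$ and $y(s)=\theta(s,1)-\theta(s,0)$. Near $y=0$, the $f$-softargmax policy is $x(s)=\psi(y(s))$ with $\psi=(h')^{-1}$. This function is $C^1$, with $\psi(0)=1/2$ and $\psi'>0$. The regularized value is $v_r-\lambda\Omega$, where $\Omega(x)=\sum_sD^x(s)h(x(s))$.

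We have $\nabla\Omega=0$ at the uniform policy. Choose $b>0$ so that, on the box $\|y\|_\infty\le2b$, the description above holds, all probabilities lie in $[1/4,3/4]$, and $\|\nabla\Omega\|_\infty\le1/12$. The projection step of $f$-PG acts only when some probability is at most $1/16$, so it does not change these policies. Inside the box, the update is
$$y_{t+1}(s)=y_t(s)+2\eta\,\chi_t(s)\,\psi'(y_t(s))\big(g_t(s)-\lambda\partial_s\Omega(x_t)\big)+\eta\zeta_t(s).$$
Here $\zeta_t$ is the REINFORCE noise. It is an average of $B$ conditionally independent centered terms, each bounded by a constant $C$.

The factor $\chi_t$ accounts for truncation. From step $2$ on, every trajectory is at state $3$. Truncation therefore only subtracts a constant of at most $1/2$ from $D^x(3)\ge7/6$. Thus $\chi_t(1)=\chi_t(2)=1$, and $\chi_t(3)\in[1/2,1]$ is determined by $x_t$.

**Steering the iterates.** Let $n=\lceil n_0/\eta\rceil$ for a large constant $n_0$. Consider a path $y_t^*\in[0,b]^2\times\{0\}$ that starts at $0$ and has steps of size at most $b/n$. Put $z_t=y_t-y_t^*$. While $\|z_t\|_\infty\le\varepsilon$, the adversary chooses $g_t$ so that the mean increment of $y_t$ is $y^*_{t+1}-y^*_t-\eta z_t$. This choice has $\|g_t\|_\infty\le1/6$ if $n_0$ is large and $\varepsilon$ is small. The adversary stops as soon as an update, before projection, leaves this tube.

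Until then, $z_{t+1}=(1-\eta)z_t+\eta\zeta_t$. Set $\zeta_t=0$ afterwards and apply Azuma's inequality to the unrolled recursion. The probability of leaving the tube is at most
$$6T\exp\Big(-\frac{\varepsilon^2B}{2C^2\eta}\Big).$$
This is at most $\varepsilon$ when $c$ is small enough in terms of $\varepsilon$.

The regret of one round is at most $2$ in absolute value. By uniform continuity, the expected regret against a fixed $u$ is therefore within $o(1)\,T$, as $\varepsilon\to0$, of the sum of (4) along the ideal sequence
$$x^*_t=\psi(y_t^*),\qquad g^*_t(s)=\frac{y^*_{t+1}(s)-y^*_t(s)}{2\eta\,\psi'(y_t^*(s))}+\lambda\,\partial_s\Omega(x_t^*).$$
This sequence has $g_t^*(3)=0$. It remains to find a path whose ideal regret is at least a constant times $T$. We then choose $\varepsilon$, and finally $c$.

**Small temperature.** Let $(y^*(1),y^*(2))$ traverse the square
$$(0,0)\to(0,b)\to(b,b)\to(b,0)\to(0,0)$$
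with $n$ equal steps per side, and take $u=(0,1,0)$. For $\lambda=0$, the terms of (4) form Riemann sums, and the two sums for state $1$ cancel in the limit. As $n_0\to\infty$, one loop gives regret
$$\frac1{2\eta}\left[\Big(\frac45-\frac2{2+\psi(b)}\Big)\int_0^b\frac{1-\psi(y)}{\psi'(y)}\,dy+o(1)\right].$$
Since $\psi(b)>1/2$, we can fix $n_0$ so that the bracket is bounded below by a positive constant.

We have $n_0\le\eta n\le2n_0$. So for some constant $c_1>0$, a loop yields at least $c_1$ per round on average, and so does every step of its first side. If $T\ge4n$, run $\lfloor T/(4n)\rfloor$ loops and stop. Otherwise run $\min(T,n)$ steps and stop. In both cases the ideal regret is at least $c_1T/4$.

The temperature changes this by $O(\lambda T)$. This settles all $\lambda\le\lambda_0$, for some constant $\lambda_0>0$.

**Large temperature.** For $\lambda\ge\lambda_0$, raise $y^*(1)$ to $b$ in $n$ equal steps and hold it there, keeping $y^*(2)=0$. Then $g^*_t(2)=0$ and $\partial_1\Omega(x_t^*)=y^*_t(1)/3\ge0$. In every round,
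$$g^*_t(1)\ge\min\Big\{\frac b{4n_0\max_{[0,b]}\psi'},\ \frac{\lambda_0b}3\Big\}.$$
Against any $u$ with $u(1)=1$, each round contributes at least $g_t^*(1)/4$ to (4). The ideal regret is again at least a constant times $T$. ∎
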